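# Hilbert's 17th Problem for Sum of Squares Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of squares make probabilistic circuits (PCs) non-negative by design, but they do not capture every non-negative structured circuit. For polynomials, the classical remedy is division: by Artin's solution of Hilbert's 17th problem, every non-negative polynomial is a *quotient* of two sums of squares. We show that this remedy has no efficient counterpart for structured circuits. First, we construct positive functions of $d$ variables with structured circuits of size $O(d^2)$ for which every quotient of sum of squares PCs has size $2^{\Omega(d)}$. This is optimal up to the constant in the exponent, and it also covers monotonic and Inception PCs. Second, we prove a hierarchy: for every $k$ up to $\Omega(d)$, some function has a quotient of size $2^{O(k)}d^3$, while every denominator of size at most $2^{k/2}$ forces an exponential numerator. Finally, we extend the lower bound to real polynomials, and show that removing one subtraction can require a nearly linear number of divisions.

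## 1 Introduction

A tractable probabilistic model must be non-negative and should be small. Negative parameters can shrink a circuit exponentially (Valiant 1980; Loconte et al. 2024), but something else must then keep its output non-negative. Loconte, Mengel, and Vergari (2025), hereafter LMV, use *sums of compatible squares* (SOCS) for this purpose, and show that many tractable models reduce to them.

Two of their results delimit this class. Circuits derived from the Motzkin polynomial are not SOCS with polynomial inputs (their Theorem 4). On the other hand, over finite domains every structured circuit is a *difference* of two polysize SOCS (their Theorem 5). A difference, however, gives up non-negativity by design.

A *quotient* is non-negative wherever it is defined, and quotients of sums of squares reach all non-negative polynomials (Artin 1927). They also remove the Motzkin obstruction cheaply. For $M=1+X^4Y^2+X^2Y^4-3X^2Y^2$, a classical identity reads

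$$(X^2+Y^2)^2M=X^2Y^2(X^2+Y^2+1)(X^2+Y^2-2)^2+(X^2-Y^2)^2,$$

and the same denominator works for the whole family in LMV's Theorem 4. This suggests a strengthening of their Theorem 5: *can the subtraction be replaced by a division?*

We show that it cannot. Division adds exponential power to SOCS, yet in the worst case it improves only polynomially on listing all values of the function.

**Our contributions** are as follows.

- We prove a $2^{\Omega(d)}$ lower bound for quotients, even when numerator and denominator are not compatible (Section 3).
- We determine, up to a polynomial, the size at which a denominator starts to help on a family of functions. This yields a hierarchy (Section 4).
- We derive an exponential circuit lower bound for Hilbert's 17th problem over $\mathbb R^d$ (Section 5).
- For our separating function, we determine up to a logarithmic factor how many divisions replace one subtraction (Section 6).

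| Class | Description |
|---|---|
| $\pm_{\mathsf{sd}}$ | Structured circuits with real parameters |
| $+_{\mathsf{sd}}$ | Structured monotonic circuits |
| $\Sigma^2_{\mathsf{cmp}}$ | Sums of compatible squares |
| $\mathcal P$ | Union of $+_{\mathsf{sd}}$, $\Sigma^2_{\mathsf{cmp}}$, $\mu$SOCS and Inception PCs |

*Table 1: Circuit classes appearing in our results.*

## 2 From Sums of Squares to Quotients

Let $\mathbf X=\{X_1,\dots,X_d\}$ and $[n]=\{1,\dots,n\}$. Variables are Boolean, except in Section 5 and in statements about real polynomials. A *vtree* is a full binary tree with leaf set $\mathbf X$. We identify each node with the set of leaves below it.

**Definition 1 (Structured circuit).** A circuit is a directed acyclic graph of input units, weighted sums and binary products, with one output. Input units compute arbitrary univariate functions. The circuit *follows* a vtree if the scope of each unit is a node, the inputs of each sum have the same scope, and each product splits its scope into the two children of that node. It is then *structured*. Circuits following the same vtree are *compatible*. The size $|c|$ is the number of edges.

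**Non-negativity by design.** A circuit is *monotonic* if its weights and input functions are non-negative. A SOCS is $\sum_i c_i^2$ with compatible $c_i$, and a $\mu$SOCS is the product of a SOCS and a compatible monotonic circuit. An *Inception PC* computes $\sum_{\mathbf u}|\sum_{\mathbf w}c(\mathbf X,\mathbf u,\mathbf w)|^2$, where $c$ is a complex structured circuit with additional finite-valued variables (Wang and Van den Broeck 2025).

We write $\mathcal P$ for the union of these four classes. The size of a member of $\mathcal P$ is the total size of the circuits it is built from, before they are squared or multiplied.

**Definition 2 (Quotient circuit).** A *quotient circuit* for $F$ is a pair $g,h\in\mathcal P$ with $g>0$ everywhere and $F=h/g$. Its size is $|g|+|h|$. The two circuits need not be compatible.

**A common measure.** The *PSD rank* of a non-negative matrix $N$ is the least $D$ such that $N(i,j)=\operatorname{tr}(A_iB_j)$ for real positive semidefinite (PSD) $D\times D$ matrices $A_i,B_j$ (Fawzi et al. 2015). It is known to bound the size of purified tensor networks (De las Cuevas et al. 2013; Glasser et al. 2019). We apply it along a vtree.

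**Definition 3 (PSD width).** For $f\ge0$ and a vtree $\tau$, let $\operatorname{pw}_\tau(f)$ be the largest PSD rank of a value matrix $f(\mathbf Y,\mathbf X\setminus\mathbf Y)$, over non-root nodes $\mathbf Y$ of $\tau$. Let $\operatorname{pw}(f)=\min_\tau\operatorname{pw}_\tau(f)$.

Every $c\in\mathcal P$ has $\operatorname{pw}(c)\le|c|^2$ (Lemma A.1). Our lower bounds use nothing else about these classes.

**Known size bounds have no denominators.** Lee, Raghavendra, and Steurer (2015) proved stretched-exponential PSD rank bounds for explicit low-rank matrices. Exponential bounds are now known for constraint satisfaction and for perfect matchings (Kothari and Lin 2026; OpenAI 2026; see also arXiv:2612.35578).

Such bounds need not survive division. Let $S\ge1$ count the edges of a perfect matching that cross an odd cut. The matrix with entries $S-1$ has exponential PSD rank (OpenAI 2026). Yet it is the entrywise quotient of $S(S-1)$ and $S$, and both are sums of polynomially many non-negative rank-one matrices.

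**Known bounds with denominators concern degree.** The closest result to ours is the following.

**Theorem 0 (Blekherman, Gouveia, and Pfeiffer 2016).** *There is a non-negative quartic $P$ on $\mathbb R^d$ such that $Pg$ is not a sum of squares for any nonzero sum of squares $g$ of degree at most $2\lfloor d/2\rfloor-4$.*

They prove a similar bound on the hypercube. Neither excludes small quotient circuits, because a structured circuit of size $O(d)$ can already have degree $d$. To our knowledge, no superpolynomial lower bound was known for quotients of SOCS, or for PSD rank with denominators.

## 3 A Limitation of Quotient Circuits

Our first result rules out an efficient form of Artin's theorem for structured circuits.

**Theorem 1.** *For every large $d$, there is a positive function $F$ of $d$ Boolean variables that is computed by a circuit in $\pm_{\mathsf{sd}}$ of size $O(d^2)$, while every quotient circuit for $F$ has size $2^{\Omega(d)}$.*

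Every non-negative function has a SOCS of size $O(d2^d)$, so the exponent has the optimal order. The special case $g=1$ answers LMV's Open Question 2 negatively. That case is of the kind addressed by the PSD rank bounds above. The new content is that $g$ is arbitrary.

**The separating function.** We start from a system of $\Theta(m)$ parity constraints, each on three of the variables $z\in\{\pm1\}^m$, where $m=\Theta(d)$. Let $v(z)$ count the violated constraints. Every assignment violates a constant fraction of them, but low-degree sums of squares cannot prove that even one is violated (Grigoriev 2001; Schoenebeck 2008). The *violation function* is

$$\mathsf{VIOL}_k(\mathbf X)=v\big(z(C\mathbf X)\big)-k. \tag{1}$$

Here $C$ generates a binary linear code, and each $z_i$ is a fixed function of a constant number of bits of $C\mathbf X$. Appendix B.1 gives the construction, which uses the probabilistic method and large, unoptimized constants. The result is a signed mixture of $O(d)$ fully factorized functions. Theorem 1 takes $k$ proportional to $d$.

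**Why does no denominator help?** Suppose $h=\mathsf{VIOL}_k\cdot g$ with $g$ and $h$ small. The parity system comes with a linear functional that behaves like an average over satisfying assignments. It is almost non-negative on $g$ and $h$, and it treats $\mathsf{VIOL}_k$ as the constant $-k$. It must therefore almost vanish on $g$.

This alone is no contradiction, since useful denominators do exactly that. However, the argument still applies after flipping any set of up to $\Omega(k)$ coordinates of $z$. Extrapolating from all these flips shows that the true mean of $g$ is tiny. A rescaling, done beforehand, guarantees that the mean is large.

## 4 A Hierarchy of Denominators

The parameter $k$ controls how large a useful denominator must be. The next theorem makes this precise and contains Theorem 1.

**Theorem 2.** *There is a constant $\gamma>0$ such that the following holds for all large $d$ and all integers $1\le k\le\gamma d$. The function $\mathsf{VIOL}_k$ is positive and has a circuit in $\pm_{\mathsf{sd}}$ of size $O(d^2)$. Moreover:*

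*(i) It has a quotient circuit of size $2^{O(k)}d^3$ made of two compatible SOCS, and one of that size made of two compatible monotonic circuits.*

*(ii) Let $g,h\ge0$ satisfy $|h-\mathsf{VIOL}_k\cdot g|\le2^{-d}g$, with $g$ nonzero on at least a $2^{-k}$ fraction of the assignments. If $\operatorname{pw}(g)\le2^k$, then $\operatorname{pw}(h)>2^{\gamma d}$.*

Appendices B.2 to B.6 contain the proof. For $\log_2d\le k\le\gamma d$, the smallest quotient circuit thus has size $2^{\Theta(k)}$. Below this threshold there is no gradual trade-off: a denominator of size at most $2^{k/2}$ leaves the numerator exponential in $d$.

The upper bound has a short explanation. Let $I_j$ indicate that constraint $j$ is violated, and let $I_J=\prod_{j\in J}I_j$. For $|J|=k$,

$$I_J^2\cdot\mathsf{VIOL}_k=\sum_{j\notin J}(I_JI_j)^2. \tag{2}$$

It suffices to sum Eq. (2) over enough sets $J$ to cover all assignments.

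Taking $k=\lceil2a\log_2d\rceil$ separates polynomial budgets from one another.

**Corollary 1.** *For every fixed $a\ge1$, there are functions with circuits in $\pm_{\mathsf{sd}}$ of size $O(d^2)$ and quotient circuits of size $d^{O(a)}$, for which every denominator of size at most $d^a$ requires a numerator of size $2^{\Omega(d)}$.*

In particular, a quotient of two monotonic circuits can be exponentially smaller than every SOCS, $\mu$SOCS or Inception PC. Among non-negative functions with polysize structured circuits, polysize quotients therefore capture strictly more than $\mathcal P$, but not all of them.

## 5 Hilbert's 17th Problem over the Reals

In Artin's theorem the denominator is any nonzero sum of squares, and it may vanish on the entire hypercube. The error allowed in Theorem 2(ii) lets us handle this case.

**Theorem 3.** *For every large $d$, there is a strictly positive polynomial $P$ on $\mathbb R^d$, of degree at most two in each variable, that is computed by a circuit in $\pm_{\mathsf{sd}}$ of size $O(d^2)$ with polynomial inputs. If $Pg=h$ for SOCS $g\not\equiv0$ and $h$ with polynomial inputs of any degree, then $|g|+|h|\ge2^{\Omega(d)}$.*

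We prove this in Appendix B.7. Like the proof of Theorem 0, it restricts the identity to a perturbed hypercube. The order of the exponent is again optimal, as $P$ is itself a SOCS of size $O(d2^d)$.

## 6 How Many Divisions Replace One Subtraction?

One may also mix several quotients, or nest them. Fomin, Grigoriev, and Koshevoy (2016) compare division with subtraction for unrestricted arithmetic circuits. Here the building blocks are PCs, which may subtract inside their squares.

A *positive formula* combines compatible PCs in $\mathcal P$ by binary sums, products and divisions, where every divisor is positive everywhere.

**Theorem 4.** *Let $F$ be the function of Theorem 1. A positive formula for $F$ with $\ell$ leaves, each of size at most $s$, satisfies $\ell\log s=\Omega(d)$. Conversely, $F$ is a sum of $O(d)$ quotients of compatible SOCS of size $O(d^2)$.*

The proof is in Appendix B.8. By LMV's Theorem 5, $F$ is a single difference of polysize SOCS. As a sum of quotients of compatible polysize SOCS, it needs $\Omega(d/\log d)$ terms, and $O(d)$ suffice. The upper bound uses that $F$ takes few values, which leaves the following question.

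**Open Question 1.** Does some non-negative function with a polysize circuit in $\pm_{\mathsf{sd}}$ require positive formulas of superpolynomial size?

**Scope of the bounds.** Our results concern exact or exponentially accurate representations. The values of $F$ lie within a factor $3$ of one another. Hence a Taylor polynomial of the square root, applied to $F$, gives a single squared circuit of size $d^{O(\log(1/\varepsilon))}$ with relative error $\varepsilon$. Thus $F$ is easy to approximate to constant accuracy.

## 7 Conclusion

Denominators enlarge the class of sum of squares circuits exponentially, and polynomially larger denominators do so again. They still cannot compactly express all non-negative structured circuits. The subtraction in LMV's characterization therefore cannot be traded for one division, or for any fixed number of them.

## A Circuits

The following standard facts connect circuits to PSD width.

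**Lemma A.1.** *For $f,g\ge0$ and any vtree $\tau$,*

$$\operatorname{pw}_\tau(f+g)\le\operatorname{pw}_\tau(f)+\operatorname{pw}_\tau(g),\qquad \operatorname{pw}_\tau(fg)\le\operatorname{pw}_\tau(f)\operatorname{pw}_\tau(g).$$

*If $c\in\mathcal P$ follows $\tau$, then $\operatorname{pw}_\tau(c)\le|c|^2$. For an Inception PC, $\tau$ is the vtree obtained by deleting the additional variables.*

*Proof.* For the two inequalities, take direct sums and Kronecker products of the factors.

Let $c$ be a circuit following $\tau$. Fix a non-root node $\mathbf Y$, and put $\mathbf Z=\mathbf X\setminus\mathbf Y$. Let the vector $p(\mathbf Y)$ list the units with scope $\mathbf Y$. It has at most $|c|$ entries.

By induction, every unit whose scope contains $\mathbf Y$ computes $p(\mathbf Y)^\top q(\mathbf Z)$ for some $q$. Indeed, sums preserve this form. A product with a strictly larger scope has one input whose scope contains $\mathbf Y$, and another that does not depend on $\mathbf Y$.

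For a monotonic circuit we have $p,q\ge0$, and diagonal factors give PSD rank at most $|c|$. For $c^2$, use the factors $pp^\top$ and $qq^\top$. The two inequalities then cover SOCS and $\mu$SOCS.

For an Inception PC, apply the decomposition at a node of the augmented vtree that restricts to $\mathbf Y$. Summing out $\mathbf w$ leaves $p(\mathbf Y,\mathbf u_1)^\top q(\mathbf Z,\mathbf u_2)$. The PC is then the trace of the product of the Hermitian PSD matrices $\sum_{\mathbf u_1}pp^*$ and $\sum_{\mathbf u_2}\bar qq^\top$. Passing to real matrices doubles their order, and $2|c|\le|c|^2$. ∎

## B Proofs

### B.1 Preliminaries and the separating function

For $S\subseteq[m]$, write $\chi_S(z)=\prod_{i\in S}z_i$. Every $f:\{\pm1\}^m\to\mathbb R$ has an expansion $f=\sum_S\hat f(S)\chi_S$, which defines its degree. Expectations are uniform, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

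**Theorem B.1 (Grigoriev 2001; Schoenebeck 2008).** *There is $\alpha>0$ with the following property. Let $t=\lceil\alpha m\rceil$, and draw $200m$ constraints $\chi_{e_j}(z)=\sigma_j$ with independent uniform triples $e_j\subseteq[m]$ and signs $\sigma_j$. With probability $1-o(1)$, there is a linear functional $L$ on functions of degree at most $2t$ such that $L(1)=1$, $L(\sigma_j\chi_{e_j})=1$ for all $j$, and $L(p^2)\ge0$ whenever $\deg p\le t$.*

We fix these $\alpha$ and $t$. A *pseudo-expectation* will mean a linear functional $L$ on all functions of $z$ such that $L(1)=1$, $|L(\chi_S)|\le1$ for all $S$, and $L(p^2)\ge0$ whenever $\deg p\le t$.

**Lemma B.2.** *Let $\Delta=10^5$. For all large $m$, there is a system of $K\le200m$ constraints such that:*

*(a) each variable occurs in at most $\Delta$ constraints;*

*(b) the number of violations $v(z)=\frac12\sum_j(1-\sigma_j\chi_{e_j}(z))$ is at least $80m$ for every $z$;*

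*(c) some pseudo-expectation $L$ satisfies $L(\sigma_j\chi_{e_j}p)=L(p)$ for all $j$ and all $p$ of degree at most $t$.*

*Proof.* Draw a system as in Theorem B.1. By Hoeffding's inequality, a fixed $z$ violates fewer than $90m$ constraints with probability at most $e^{-m}$. So with probability $1-o(1)$, every $z$ violates at least $90m$.

Delete each constraint containing a variable that occurs more than $\Delta$ times. A variable of a given constraint occurs in at most $600$ others in expectation, so the constraint is deleted with probability at most $1800/\Delta$. By Markov's inequality, more than $10m$ constraints are deleted with probability at most $0.36$. Hence some outcome satisfies (a) and (b) and has the functional of Theorem B.1.

Set $L(\chi_S)=0$ for $|S|>2t$. For $|S|\le2t$, write $\chi_S=\chi_A\chi_B$ with $|A|,|B|\le t$. Then $L((\chi_A\pm\chi_B)^2)\ge0$ gives $|L(\chi_S)|\le1$. Finally, $L((1-\sigma_j\chi_{e_j})^2)=0$, and Cauchy–Schwarz gives (c). ∎

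**The matrix.** Fix a power of two $\lambda$ such that

$$\lambda^\alpha\ge2^7,\qquad\lambda^2\ge2^{16\Delta+1}, \tag{3}$$

and let $b=\lambda^4$. We use the pattern matrices of Sherstov (2011). Rows are indexed by $x\in(\{\pm1\}^b)^m$ and columns by $(y,w)\in[b]^m\times\{\pm1\}^m$. A row and a column determine $z$ through

$$z_i=w_i\,x_{i,y_i}.$$

Let $M_k$ be the matrix with entries $v(z)-k$.

For any matrix $N$ with these indices, let $\bar N(z)$ be the mean of its entries at the positions that determine $z$. We write $\hat N(S)$ for the Fourier coefficients of $\bar N$. In each column $z$ is uniform. Hence $\hat N(S)=\mathbb E[N\chi_S(z)]$, and the column remains uniform when we condition on $z$.

**The function.** Let $\beta=b+\log_2b+1$, $m=\lfloor d/(5000\beta)\rfloor$ and $n=\beta m$. Identify row-column pairs with $\mathbb F_2^n$, using $b$ bits for each $x_i$, $\log_2b$ bits for each $y_i$, and one bit for each $w_i$.

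Choose $C\in\mathbb F_2^{n\times d}$ such that $a^\top C$ has Hamming weight at least $0.49d$ for every $a\ne0$. A random matrix fails with probability at most $2^ne^{-d/5000}<1$, so $C$ exists. Define $\mathsf{VIOL}_k(\xi)$, for $\xi\in\mathbb F_2^d$, as the entry of $M_k$ at position $C\xi$.

Set $\gamma=1/(40000\beta)$. For large $d$, the condition $k\le\gamma d$ implies $k\le m/4$. The values of $\mathsf{VIOL}_k$ then lie in $[79m,200m]$.

### B.2 Small circuits and small quotients

*Proof of the upper bounds in Theorem 2.* Fix any vtree. A function of $r$ bits of $C\xi$ is a linear combination of at most $2^r$ characters $\prod_i(-1)^{a_i\xi_i}$. It therefore has a circuit of size $O(2^rd)$ following this vtree.

If the function is non-negative, it also has a monotonic circuit of size $O(4^rd)$. At each node of the vtree, keep one indicator for each of the $2^r$ values of the partial parities. Each indicator is a sum of $2^r$ products of indicators at the two children.

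Each $I_j$ depends on $3\beta$ bits. Thus $\mathsf{VIOL}_k=\sum_jI_j-k$ is a combination of $O(d)$ characters and has size $O(d^2)$.

For a fixed $z$, a random $k$-subset of $[K]$ consists of violated constraints with probability at least $((80m-k)/K)^k\ge3^{-k}$. Draw $3^km$ such sets $J$ independently. The probability that some $z$ fully violates none of them is at most $2^me^{-m}<1$. For a suitable choice,

$$g=\sum_JI_J^2\ge1,\qquad h=\sum_J\sum_{j\notin J}(I_JI_j)^2,$$

and $h=\mathsf{VIOL}_k\cdot g$ by Eq. (2). There are $2^{O(k)}d^2$ terms, and each is a $\{0,1\}$-valued function of at most $3\beta(k+1)$ bits. Both claims in (i) follow. ∎

### B.3 Rescaling the denominator

The entries of a denominator may differ by arbitrary factors. We control them with the scaling of Forster (2002) and Barthe (1998), applied on a dense subspace as in Diakonikolas, Kane, and Tzamos (2021). Razborov and Sherstov (2010) combined this scaling with pattern matrices to bound sign-rank.

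**Lemma B.3.** *Let $G\ge0$ have rank at most $\rho$, and suppose that at least a fraction $\delta>0$ of its entries are nonzero. Its rows and columns can be multiplied by non-negative numbers so that all entries lie in $[0,1]$ and their mean is at least $\delta^2/(4\rho)$.*

*Proof.* Write $G(i,j)=\langle p_i,q_j\rangle$ with vectors in $\mathbb R^\rho$, and let $n_0$ be the number of rows. Call a row *heavy* if at least a $\delta/2$ fraction of its entries are nonzero. At least $\delta n_0/2$ rows are heavy.

**Choosing a subspace.** Let $I(V)$ be the set of heavy rows with $p_i\in V$. Among the nonzero subspaces maximizing $|I(V)|/\dim V$, choose $V$ of least dimension $r$, and put $I=I(V)$. Then

$$|I|/r\ge\delta n_0/(2\rho),\qquad |I(W)|<|I|\dim W/r\quad\text{for }0\ne W\subsetneq V. \tag{4}$$

Project each $q_j$ onto $V$, and identify $V$ with $\mathbb R^r$.

**Making the rows isotropic.** We claim that $\Phi(Q)=\sum_{i\in I}\log(p_i^\top Qp_i)$ attains its minimum over positive definite $Q$ with $\det Q=1$. Otherwise there is a minimizing sequence whose eigenvalues $\mu_1\ge\dots\ge\mu_r$ satisfy $\mu_1/\mu_r\to\infty$. Passing to a subsequence, its eigenvectors converge to an orthonormal basis $u_1,\dots,u_r$.

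Let $j(i)$ be the first index with $\langle p_i,u_{j(i)}\rangle\ne0$, and let $N_j=|\{i\in I:j(i)\le j\}|$. For $j<r$, Eq. (4) applied to the span of $u_{j+1},\dots,u_r$ gives $N_j>j|I|/r$. Using $\sum_j\log\mu_j=0$,

$$\Phi(Q)+O(1)\ge\sum_{i\in I}\log\mu_{j(i)}=\sum_{j<r}\Big(N_j-\frac{j|I|}r\Big)\log\frac{\mu_j}{\mu_{j+1}}\longrightarrow\infty,$$

a contradiction.

At a minimizer, $\sum_{i\in I}p_ip_i^\top/(p_i^\top Qp_i)$ is a multiple of $Q^{-1}$. So the unit vectors $p_i'$ in the directions $Q^{1/2}p_i$ satisfy $\sum_{i\in I}p_i'p_i'^\top=(|I|/r)\,\mathrm{Id}$.

**Rescaling.** For $q_j\ne0$, let $q_j'$ be the unit vector in the direction $Q^{-1/2}q_j$. This covers at least a $\delta/2$ fraction of the columns, because $I$ contains a heavy row. Scale these columns and the rows in $I$ to obtain the entries $\langle p_i',q_j'\rangle\in[0,1]$. Scale all other rows and columns by zero.

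In each retained column, the sum of the entries is at least the sum of their squares, which is $|I|/r$. Eq. (4) completes the proof. ∎

We also need bounded factors, as in Briët, Dadush, and Pokutta (2015).

**Lemma B.4.** *A matrix with entries in $[0,1]$ and PSD rank at most $D$ has a PSD factorization with $\|A_i\|\le D$ and $\|B_j\|\le1$.*

*Proof.* Assume the matrix is nonzero, and compress all factors to the range of $\sum_iA_i$. Let $A$ maximize the determinant over the convex hull of the $A_i$. Replace $A_i$ by $A^{-1/2}A_iA^{-1/2}$ and $B_j$ by $A^{1/2}B_jA^{1/2}$, so that the maximizer becomes $\mathrm{Id}$.

Optimality gives $\operatorname{tr}(A_i-\mathrm{Id})\le0$, so $\operatorname{tr}A_i\le D$. Also, $\operatorname{tr}B_j$ is a convex combination of entries of the matrix, so it is at most $1$. The Frobenius norm of a PSD matrix is at most its trace. ∎

### B.4 Averages of matrices with small PSD rank

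Part (a) of the next lemma is the usual spectral estimate for pattern matrices (Sherstov 2011). Part (b) is a lifting statement of the kind behind the PSD rank bounds of Lee, Raghavendra, and Steurer (2015), Kothari and Lin (2026) and OpenAI (2026). We need it for arbitrary bounded matrices and with exponentially small error, so we give a direct proof.

**Lemma B.5.** *Let $N$ be indexed like $M_k$, with entries in $[0,1]$ and PSD rank at most $D$. Then*

*(a) $\sum_S\lambda^{2|S|}|\hat N(S)|\le D$;*

*(b) $L(\bar N)\ge-D\,16^{-m}$ for every pseudo-expectation $L$.*

*Proof.* Write $N=\operatorname{tr}(A_xB_{y,w})$ as in Lemma B.4.

**Fourier decay.** Let $A^{S,y}=\mathbb E_x[A_x\prod_{i\in S}x_{i,y_i}]$ and $B^{S,y}=\mathbb E_w[B_{y,w}\chi_S(w)]$. Then $\hat N(S)=\mathbb E_y\operatorname{tr}(A^{S,y}B^{S,y})$. Distinct pairs $(S,y|_S)$ give distinct Fourier coefficients of $x\mapsto A_x$. By Parseval's identity,

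$$\sum_Sb^{|S|}\,\mathbb E_y\|A^{S,y}\|^2\le D^2,\qquad\sum_S\mathbb E_y\|B^{S,y}\|^2\le1.$$

Since $\sqrt b=\lambda^2$, Cauchy–Schwarz proves (a).

**Taking square roots one coordinate at a time.** Let $V_i(z)$ be the block column $(\lambda^{-|S|}\chi_S(z)\,\mathrm{Id})_{S\subseteq[i]}$. We construct PSD matrices $Q_i$, depending on $y_1,\dots,y_i$ and $x_{i+1},\dots,x_m$, such that

$$V_i(z)^\top Q_iV_i(z)=\mathbb E_{x_1,\dots,x_i}\big[A_x\mid x_{j,y_j}=z_j\text{ for all }j\le i\big], \tag{5}$$

$$\mathbb E\|Q_i\|^2\le2^iD^2. \tag{6}$$

Start with $Q_0=A_x$. Given $Q_i$, fix all its arguments except $x_{i+1}$, and put

$$E_0=\mathbb E_{x_{i+1}}Q_i,\qquad E_j=\mathbb E_{x_{i+1}}[x_{i+1,j}\,Q_i]\quad(j\in[b]).$$

Let $j=y_{i+1}$. The matrices $E_0\pm E_j$ are the means of $Q_i$ conditioned on $x_{i+1,j}=\pm1$, so they are PSD. Define symmetric matrices $R_0,R_1$ by

$$R_0\pm R_1=(E_0\pm E_j)^{1/2},$$

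and set $Q_{i+1}=W^\top W$ with $W=[\,R_0\ \ \lambda R_1\,]$. Since $WV_{i+1}(z)=(R_0+z_{i+1}R_1)V_i(z)$, Eq. (5) holds for $i+1$.

**Bounding the norm.** We use an estimate in the style of Powers and Størmer (1970). Squaring the definition of $R_0,R_1$ gives

$$R_0^2+R_1^2=E_0,\qquad R_0R_1+R_1R_0=E_j.$$

Let $u$ be a unit eigenvector of $R_1$ with eigenvalue $\mu$. As $R_0\pm R_1$ are PSD, we have $u^\top R_0u\ge|\mu|$, and so $|u^\top E_ju|\ge2\mu^2$. Squaring and summing over an eigenbasis gives $\|R_1^2\|\le\|E_j\|/2$. Therefore

$$\|Q_{i+1}\|=\|WW^\top\|=\|E_0+(\lambda^2-1)R_1^2\|\le\|E_0\|+\tfrac{\lambda^2}2\|E_j\|.$$

Square this and average over $j\in[b]$. By $b=\lambda^4$ and Parseval's identity,

$$\mathbb E_{y_{i+1}}\|Q_{i+1}\|^2\le2\|E_0\|^2+\tfrac12\sum_{j=1}^b\|E_j\|^2\le2\,\mathbb E_{x_{i+1}}\|Q_i\|^2.$$

This proves Eq. (6).

**Applying the pseudo-expectation.** Let $Q_m[S,T]$ denote the blocks of $Q_m$. Eq. (5), evaluated at $(w_iz_i)_i$, gives

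$$\bar N(z)=\sum_{S,T}\lambda^{-|S|-|T|}\,\Gamma_{S,T}\,\chi_S(z)\chi_T(z),$$

where

$$\Gamma_{S,T}=\mathbb E_{y,w}\big[\chi_S(w)\chi_T(w)\operatorname{tr}(B_{y,w}Q_m[S,T])\big].$$

The matrix $\Gamma$ is PSD because $Q_m$ and $B_{y,w}$ are. Hence the terms with $|S|,|T|\le t$ form a sum of squares of functions of degree at most $t$, on which $L$ is non-negative.

By Eq. (6), $|\Gamma_{S,T}|\le2^{m/2}D$. The remaining terms therefore contribute at most $4^m\lambda^{-t}2^{m/2}D$ in absolute value. By Eq. (3), this is at most $D\,16^{-m}$. ∎

### B.5 A lower bound on PSD rank with denominators

The next theorem is the core of the argument. Products and inequalities of matrices in its statement are entrywise.

**Theorem B.6.** *Let $m$ be large and let $1\le k\le m/4$ be an integer. Let $G,H\ge0$ satisfy $|H-M_k\odot G|\le32^{-m}G$. Suppose that at least a $2^{-k-4}$ fraction of the entries of $G$ are nonzero. If $G$ has PSD rank at most $2^k$, then $H$ has PSD rank greater than $2^m$.*

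*Proof.* Suppose that $H$ has PSD rank at most $2^m$.

**The mean of $G$ is large.** The ordinary rank of $G$ is at most $4^k$. Apply the scaling that Lemma B.3 gives for $G$ to both $G$ and $H$. This preserves the entrywise inequality and does not increase PSD ranks. We obtain $0\le G\le1$, $0\le H\le K$, and

$$\hat G(\emptyset)\ge2^{-4k-10}. \tag{7}$$

**Flipped functionals almost vanish on $\bar G$.** Let $L$ be as in Lemma B.2. For $U\subseteq[m]$, let $L_U$ apply $L$ after negating the variables in $U$. Thus $L_U(\chi_S)=(-1)^{|S\cap U|}L(\chi_S)$, and $L_U$ is a pseudo-expectation. Lemma B.5, applied to $G$ and $H/K$, gives

$$L_U(\bar G)\ge-8^{-m},\qquad L_U(\bar H)\ge-K8^{-m},\qquad\sum_{|S|>t}|\hat G(S)|\le2^k\lambda^{-2t}\le8^{-m}. \tag{8}$$

The function $\bar H-(v-k)\bar G$ is bounded in absolute value by $32^{-m}$, and so is each of its $2^m$ Fourier coefficients. Together with Eq. (8), this gives

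$$L_U\big((v-k)\bar G\big)\ge-2K8^{-m}. \tag{9}$$

Let $v_U\le\Delta|U|$ count the constraints for which $|e_j\cap U|$ is odd. Then

$$v-v_U=\tfrac12\sum_j\big((-1)^{|e_j\cap U|}-\sigma_j\chi_{e_j}\big).$$

By Lemma B.2(c), $L_U((v-v_U)\chi_S)$ is zero when $|S|\le t$. For every $S$, its absolute value is at most $K$. Hence, by Eq. (8),

$$L_U\big((v-v_U)\bar G\big)\le K8^{-m}. \tag{10}$$

Subtracting Eq. (9) from Eq. (10) yields $(k-v_U)L_U(\bar G)\le3K8^{-m}$.

Let $r=\lceil k/\Delta\rceil-1$. If $|U|\le r$, then $k-v_U\ge1$. With the first bound in Eq. (8), we conclude that

$$|L_U(\bar G)|\le3K8^{-m}\qquad\text{whenever }|U|\le r. \tag{11}$$

**The mean of $G$ is small.** Define

$$q(S)=\sum_{T\subseteq S,\ |T|\le r}(-1)^{|T|}.$$

Then $q(\emptyset)=1$, $q(S)=0$ for $1\le|S|\le r$, and $|q(S)|\le2^{|S|}$ for all $S$. The indicator of $T\subseteq S$ equals $2^{-|T|}\sum_{U\subseteq T}(-1)^{|U|+|S\cap U|}$. Consequently,

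$$\sum_Sq(S)\,\hat G(S)\,L(\chi_S)=\sum_{|T|\le r}\big(-\tfrac12\big)^{|T|}\sum_{U\subseteq T}(-1)^{|U|}L_U(\bar G).$$

By Eq. (11), the right side is at most $2^m\cdot3K8^{-m}$ in absolute value. Isolate the term $S=\emptyset$ on the left, and use Lemma B.5(a) and Eq. (3):

$$\begin{aligned}\hat G(\emptyset)&\le3K4^{-m}+\sum_{|S|>r}2^{|S|}|\hat G(S)|\\&\le3K4^{-m}+2^k(2/\lambda^2)^{r+1}\\&\le3K4^{-m}+2^{-15k}.\end{aligned}$$

Since $k\ge1$, we have $2^{-15k}\le2^{-4k-11}$. For large $m$, we also have $3K4^{-m}<2^{-m-11}\le2^{-4k-11}$. This contradicts Eq. (7). ∎

### B.6 From matrices to arbitrary vtrees

Linear codes are a standard way to obtain hardness under many partitions (Ďuriš et al. 2004). Here the code lets us recover a constant fraction of $M_k$ from any pair of vtrees.

*Proof of Theorem 2(ii).* Fix vtrees attaining $\operatorname{pw}(g)$ and $\operatorname{pw}(h)$.

**Two sets separated by both vtrees.** In each vtree, descend to the larger child until the node has at most $2d/3$ variables. This gives two partitions of $\mathbf X$ whose sides all have size at least $d/3$.

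Arrange the four intersections of their sides in a $2\times2$ table. If each diagonal contained a cell of size less than $d/6$, these two cells would form a side of size less than $d/3$. So some diagonal consists of sets $\mathbf Y,\mathbf Z$ of size at least $d/6$. They lie on opposite sides of both partitions.

**Each set controls almost all bits.** Let $\mathbb F_2^{\mathbf Y}$ denote the vectors supported on $\mathbf Y$, and let $j$ be the codimension of $C(\mathbb F_2^{\mathbf Y})$ in $\mathbb F_2^n$. The vectors $a$ for which $a^\top C$ vanishes on $\mathbf Y$ form a space of dimension $j$.

Over this space, the mean weight of $a^\top C$ is at most $(d-|\mathbf Y|)/2\le5d/12$. By the choice of $C$, it is at least $0.49(1-2^{-j})d$. Since $0.49\cdot7/8>5/12$, we get $j\le2$. The same holds for $\mathbf Z$.

**Extracting the matrices.** Write $\mathbb F_2^n=\mathcal R\oplus\mathcal C$ for the row bits and the column bits. By the previous step, some subspace $V_{\mathbf Y}\subseteq\mathbb F_2^{\mathbf Y}$ is mapped by $C$ bijectively onto a subspace of $\mathcal R$ of codimension at most two. Likewise, choose $V_{\mathbf Z}\subseteq\mathbb F_2^{\mathbf Z}$ for $\mathcal C$.

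By averaging, $g$ is nonzero on at least a $2^{-k}$ fraction of some coset of $V_{\mathbf Y}\oplus V_{\mathbf Z}$. The map $C$ sends this coset bijectively onto a rectangle containing at least $1/16$ of the positions of $M_k$. On the coset, the row is determined by $\mathbf Y$, the column is determined by $\mathbf Z$, and all other variables are constant.

Let $G$ and $H$ hold the values of $g$ and $h$ on this rectangle, and zero elsewhere. Up to transposition and zero rows and columns, they are submatrices of the value matrices of $g$ and $h$ for their respective partitions. So their PSD ranks are at most $\operatorname{pw}(g)$ and $\operatorname{pw}(h)$.

At least a $2^{-k-4}$ fraction of $G$ is nonzero, and $2^{-d}\le32^{-m}$. Theorem B.6 gives $\operatorname{pw}(h)>2^m\ge2^{\gamma d}$. ∎

*Proof of Theorem 1.* Take $F=\mathsf{VIOL}_k$ with $k=\lfloor\gamma d\rfloor$. By Theorem 2(ii), any quotient circuit has $\max\{\operatorname{pw}(g),\operatorname{pw}(h)\}>2^k$. By Lemma A.1, its size exceeds $2^{k/2}$. ∎

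### B.7 Real polynomials

*Proof of Theorem 3.* By Appendix B.2, the function of Theorem 1 can be written as $F(\xi)=\sum_S\theta_S\prod_{i\in S}(-1)^{\xi_i}$ with $O(d)$ nonzero coefficients. Define

$$P(\mathbf X)=\sum_S\theta_S\prod_{i\in S}X_i\prod_{i\notin S}\frac{1+X_i^2}2.$$

This has a structured circuit of size $O(d^2)$. The two squares $((1\pm X)/2)^2$ have sum $(1+X^2)/2$ and difference $X$, so

$$P(\mathbf X)=\sum_{\xi\in\{0,1\}^d}F(\xi)\prod_{i=1}^d\Big(\frac{1+(-1)^{\xi_i}X_i}2\Big)^2.$$

Thus $P$ is strictly positive and is a SOCS of size $O(d2^d)$. It equals $F(\xi)$ at the point $((-1)^{\xi_i})_i$.

Suppose $Pg=h$ with $g\not\equiv0$. For real numbers $a_{i,0},a_{i,1}$, consider the grid points $a_\xi=(a_{i,\xi_i})_i$. The product $\prod_\xi g(a_\xi)$ is a nonzero polynomial in these $2d$ numbers. We can therefore choose $a_{i,0}$ near $1$ and $a_{i,1}$ near $-1$ so that

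$$g(a_\xi)>0\quad\text{and}\quad|P(a_\xi)-F(\xi)|\le2^{-d}\qquad\text{for all }\xi.$$

Restricting the input units to this grid gives SOCS $g'>0$ and $h'$ over Boolean variables. They have the same sizes as $g$ and $h$, and $|h'-Fg'|\le2^{-d}g'$. Theorem 2(ii) and Lemma A.1 give the bound. ∎

### B.8 Formulas with many divisions

*Proof of Theorem 4.* Let $\tau$ be the common vtree. We claim that a subformula with $j$ leaves equals $h/g$ for some $g>0$ and $h\ge0$ with

$$\operatorname{pw}_\tau(g)+\operatorname{pw}_\tau(h)\le(s^2+1)^j.$$

For a leaf, take $g=1$ and apply Lemma A.1. The sum, product and quotient of $h_1/g_1$ and $h_2/g_2$ are

$$\frac{h_1g_2+h_2g_1}{g_1g_2},\qquad\frac{h_1h_2}{g_1g_2},\qquad\frac{h_1g_2}{g_1h_2}.$$

In the last case $h_2>0$, as divisors are positive. In each case, Lemma A.1 bounds the new sum of widths by the product of the two old sums. This proves the claim. Theorem 2(ii) now gives $(s^2+1)^\ell>2^{\lfloor\gamma d\rfloor}$.

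For the converse, let $\mathcal J$ be the set of values of $F$. It consists of $O(d)$ positive integers. As $\Lambda\to\infty$, the matrix with entries $1/(1+\Lambda(i-j)^2)$, for $i,j\in\mathcal J$, tends to the identity. So for large $\Lambda$ the linear system

$$\sum_{j\in\mathcal J}\frac{a_j}{1+\Lambda(i-j)^2}=i\qquad(i\in\mathcal J)$$

has a solution with each $a_j$ close to $j$, and hence positive. Then

$$F=\sum_{j\in\mathcal J}\frac{a_j}{1+\Lambda(F-j)^2}.$$

Each numerator is the square of a constant, and each denominator is a sum of two compatible squares of size $O(d^2)$. ∎
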